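\documentclass{amsart}

\usepackage{amsmath, amsthm, amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Rational cp-factorizations by rounding down}
\author{Claude}
\date{Autonomous unpublished manuscript}


\subjclass{90C25, 15A23}

\keywords{completely positive matrix, cp-factorization, diagonal dominance}

\begin{document}

\begin{abstract}
  This note gives a short and elementary proof that rational interior
  points of the completely positive cone admit rational
  cp-factorizations. No theorem of convex geometry or number theory is
  used.
\end{abstract}

\maketitle

\section{Introduction}

Completely positive matrices arise in optimization \cite{Duer} and in
matrix theory \cite{BS}. The natural certificate for complete
positivity is a factorization, and one would like to check it in
rational arithmetic. Berman, D\"ur, and Shaked-Monderer \cite{BDS}
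asked whether a rational factorization exists whenever the completely
positive matrix is integral.

A real $n \times n$ matrix $A$ is \emph{completely positive} if it has
a \emph{cp-factorization}
\[
A = \sum_{i=1}^m \alpha_i x_i x_i^{\sf T}, \qquad
\alpha_i \in \mathbb{R}_{\geq 0}, \quad x_i \in \mathbb{R}^n_{\geq 0}.
\]
The factorization is \emph{rational} if all $\alpha_i$ and all $x_i$
are rational. Completely positive matrices form a cone
$\mathcal{CP}_n$, whose interior is taken in the space of real
symmetric $n \times n$ matrices.

Our subject is the following result of Dutour Sikiri\'c, Sch\"urmann,
and Vallentin \cite{DSV1}:

\begin{theorem}
\label{thm:main}
If $A$ is an interior point of $\mathcal{CP}_n$ with rational entries,
then $A$ admits a rational cp-factorization.
\end{theorem}

The proof in \cite{DSV1} uses Dirichlet's approximation theorem and
duality to build a polytope of copositive matrices, and then solves a
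linear program over it. This method became an algorithm in \cite{DSV2}
and was extended to other cones in \cite{OS}. See also \cite{DSV2} for
an account of the earlier approach of Anstreicher, Burer, and Dickinson
\cite[Section 3.3]{Dickinson}, which rests on the ellipsoid method.

A shorter route goes through general convexity. The convex cone
generated by the matrices $xx^{\sf T}$ with
$x \in \mathbb{Q}^n_{\geq 0}$ is dense in $\mathcal{CP}_n$. It contains
$A$, by the theorem that a convex set in finite dimension has the same
interior as its closure. Carath\'eodory's theorem then represents $A$
by linearly independent generators, and the coefficients are rational
because they form the unique solution of a rational linear system. Wang
and Yuan \cite[Appendix C.8]{WY} use an argument of this kind for a
moment cone.

The proof below needs neither of these two convexity theorems and
solves no linear system. We factor $A - \varepsilon I$, round the
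factor down, and write out a factorization of what is left over.
Perturbing, approximating, and absorbing the error is a known way to
obtain rational sums of squares. We take the idea from Magron and Safey
El Din \cite[Section 3.1]{MS}, who build on Chevillard, Harrison,
Jolde\c{s}, and Lauter \cite{CHJL}. In \cite{MS} a negative
off-diagonal error is absorbed by the square of a difference, which a
cp-factorization does not allow. The one observation we add is that
rounding a nonnegative factor \emph{down} creates no negative errors.

The proof uses only that $A$ is rational and that
$A - \varepsilon I \in \mathcal{CP}_n$ for some $\varepsilon > 0$. So
it also covers some boundary points, for instance $A' + I$ for every
rational $A' \in \mathcal{CP}_n$ with a zero off-diagonal entry. We
make no claim about the boundary in general.

\section{Proof of Theorem~\ref{thm:main}}

Inequalities between matrices, nonnegativity, and the floor function
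are understood entrywise, and $e_1, \ldots, e_n$ is the standard basis
of $\mathbb{R}^n$. We start with the classical factorization of
nonnegative diagonally dominant matrices, due to Kaykobad
\cite{Kaykobad}.

\begin{lemma}
\label{lem:dominant}
Let $R \geq 0$ be a rational symmetric matrix with
$R_{ii} \geq \sum_{j \neq i} R_{ij}$ for all~$i$. Then $R$ has the
rational cp-factorization
\[
R = \sum_{i<j} R_{ij} (e_i + e_j)(e_i + e_j)^{\sf T}
  + \sum_{i} \Big( R_{ii} - \sum_{j \neq i} R_{ij} \Big) e_i e_i^{\sf T}.
\]
\end{lemma}

\begin{proof}
  The first sum agrees with $R$ off the diagonal, and its $i$-th
  diagonal entry is $\sum_{j \neq i} R_{ij}$. This gives the identity.
  The coefficients are rational and nonnegative by assumption.
\end{proof}

It remains to do the rounding.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Since $A$ is an interior point, $A - \varepsilon I$ has a
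  cp-factorization $\sum_i \alpha_i x_i x_i^{\sf T}$ for some
  $\varepsilon > 0$. Thus $A = \varepsilon I + BB^{\sf T}$, where
  $B \geq 0$ has the columns $\sqrt{\alpha_i}\, x_i$.

  For a positive integer $q$ consider the rational matrix
  $C = \lfloor qB \rfloor / q$. We have $0 \leq C \leq B$, and
  $C \to B$ as $q \to \infty$. Hence $E = BB^{\sf T} - CC^{\sf T}$ is
  nonnegative and tends to zero. Fix $q$ so that all entries of $E$ are
  at most $\varepsilon/n$. The symmetric matrix
\[
R = A - CC^{\sf T} = \varepsilon I + E
\]
  is rational by the first expression. By the second, it is nonnegative
  and satisfies $R_{ii} \geq \varepsilon \geq \sum_{j \neq i} R_{ij}$
  for all $i$. So Lemma~\ref{lem:dominant} gives a rational
  cp-factorization of $R$. Adding $cc^{\sf T}$ for every column $c$ of
  $C$ gives one of $A = R + CC^{\sf T}$.
\end{proof}

\end{document}
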